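# FINITE-POPULATION CORRECTIONS IN HOEFFDING'S INEQUALITY FOR CROSS-PRODUCT AVERAGES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We strengthen Haas's Hoeffding inequality for the average of a bounded function over the cross product of $K$ independent samples, each of size at least two and drawn without replacement. The new bounds contain finite-population corrections that do not deteriorate with $K$. For an explicit range of small deviations, Serfling's one-sample inequality holds unchanged, with the smallest of the $K$ corrected sample sizes. For arbitrary deviations we prove a Chernoff-type bound in which a Rényi divergence replaces relative entropy, and we deduce a Hoeffding bound that is always stronger than Haas's. When the populations have equal, large sizes and a common sampling fraction $f$, the best $K$-free constant in the exponent is Serfling's $2/(1-f)$ for $f\le0.145$. It is strictly smaller than $2/(1-f)$ for $f\ge0.3$, and it equals $(2.455\ldots)\ln(1/(1-f))+o(1)$ as $f\to1$. For every $f$ we determine it to within a factor of $1.14$.

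**Keywords:** Hoeffding inequality, Serfling inequality, sampling without replacement, hypercontractivity, join-selectivity estimation, online aggregation

## 1. Introduction and Summary

Suppose that the mean $\mu$ of $m$ numbers in $[a,b]$ is estimated by the mean $\overline Y$ of $n$ of them, drawn uniformly without replacement. Hoeffding [13] bounds $P\{|\overline Y-\mu|\ge t\}$ by $2e^{-2nt^2/(b-a)^2}$, exactly as for independent draws. This bound gives no credit for having seen a substantial part of the population. Serfling [18] supplies the missing correction:

$$P\{|\overline Y-\mu|\ge t\}\le2\exp\left(-\frac{2nt^2}{(1-f)(b-a)^2}\right),\qquad f=\frac{n-1}{m}.\tag{1.1}$$

See Bardenet and Maillard [5] and Shekhar and Ramdas [19] for later one-sample results.

We ask what becomes of (1.1) when a function of $K$ variables is averaged over the cross product of $K$ samples, as happens when a join of $K$ relations is estimated by sampling. The results are stated in this section. Sections 2 and 3 apply them to join-selectivity estimation and online aggregation, and the proofs are in Section 4.

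### 1.1. Cross-Product Averages

Let $\Lambda_k=\{1,\ldots,m_k\}$, and let $v:\Lambda_1\times\cdots\times\Lambda_K\to[a,b]$, where $a<b$. Write $\langle g\rangle$ for the average of a function $g$ over its domain, and set $\mu=\langle v\rangle$. Let $S_1,\ldots,S_K$ be independent, with $S_k$ a uniformly chosen $n_k$-element subset of $\Lambda_k$. The *cross-product average* is

$$Y=Y(v)=\frac1{n_1\cdots n_K}\sum_{l_1\in S_1}\cdots\sum_{l_K\in S_K}v(l_1,\ldots,l_K).$$

A relation that has been read completely can be removed by averaging $v$ over the corresponding argument. We assume throughout that this has been done and that $2\le n_k<m_k$ for each $k$. Set

$$f_k=\frac{n_k-1}{m_k},\qquad f=\min_kf_k,\qquad n=\min_kn_k,\qquad N=\min_k\frac{n_k}{1-f_k}.$$

Haas [12, Theorem 2] proves that

$$P\{|Y-\mu|\ge t\}\le2e^{-2nt^2/(b-a)^2}\tag{1.2}$$

for $t>0$. He obtains the same bound for sampling with replacement, where the constant $2$ in the exponent is optimal.

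Applying Serfling's argument to one relation at a time replaces $n$ in (1.2) by $\big(\sum_k(1-f_k)/n_k\big)^{-1}$. For equal sizes this is $N/K$, which is worse than $n$ unless $f\ge1-1/K$. The Hoeffding bound of Cheng and Barber [8] for exchangeable tensors also has a variance factor that is a sum of $K$ terms.

For the related finite-population U-statistics, Ai, Kuželka, and Wang [3] give bounds that depend on the population size. Ai, Chen, Kuželka, and Wang [2] obtain the sample size divided by the order as an effective sample size, without a finite-population correction, and they conjecture a logarithmic correction. The variance-sensitive bounds of Maurer [15] and of Ritzwoller and Syrgkanis [17] concern independent observations.

Our first result removes the factor $K$ when the deviation is small.

**Theorem 1.** *For every $K$ and for $0<t\le(b-a)n/(5000N)$,*

$$P\{|Y-\mu|\ge t\}\le2e^{-2Nt^2/(b-a)^2}.\tag{1.3}$$

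The coefficient $2N$ is asymptotically optimal, because $v$ may depend only on a relation that attains the minimum defining $N$. We have not optimized the number $5000$. Theorem 4 shows that a restriction of this order on $t$ is necessary.

To treat arbitrary deviations, define the binary Rényi divergence of order $\alpha>1$ by

$$d_\alpha(y,\mu)=\frac1{\alpha-1}\ln\left(y^\alpha\mu^{1-\alpha}+(1-y)^\alpha(1-\mu)^{1-\alpha}\right).$$

It is nondecreasing in $\alpha$, and as $\alpha\downarrow1$ it tends to the relative entropy in the Chernoff–Hoeffding bound. The next result shows that sampling without replacement raises the order from $1$ to $1/(1-f)$.

**Theorem 2.** *For every $K$ and every nonnegative $v$,*

$$E\big[Y^{n/f}\big]\le\langle v^{1/f}\rangle^{n}.$$

*If $0\le v\le1$, $0<\mu<1$, and $\alpha=1/(1-f)$, then*

$$P\{Y\ge y\}\le e^{-n\,d_\alpha(y,\mu)}\tag{1.4}$$

*for $\mu<y\le1$. The same bound holds for $P\{Y\le y\}$ when $0\le y<\mu$.*

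We next give a bound of the form (1.2). Set

$$\ell(x)=\frac1x\ln\frac1{1-x},\qquad\omega(x)=\frac{x}{2x-1}\ln\frac{x}{1-x},\qquad n^*=\min_kn_k\ell(f_k),$$

where $\omega(1/2)=1$. Also set

$$f_0=\frac{7-3\sqrt5}{2}=0.1458\ldots,\qquad\kappa=\min_{0<t<1}\frac1{t^2}\ln\frac1{1-t}=2.455\ldots.$$

**Theorem 3.** *For every $K$ and every $t>0$,*

$$P\{|Y-\mu|\ge t\}\le2e^{-\gamma(f)\,n^*t^2/(b-a)^2},\tag{1.5}$$

*where*

$$\gamma(f)=\max\left(\frac{2}{(1-\theta)\ell(\theta)},\ \frac{\kappa\,\omega(f)}{\ell(f)}\right),\qquad\theta=\min(f,f_0).$$

*In particular, if $f\le f_0$, then for every $t>0$,*

$$P\{|Y-\mu|\ge t\}\le2\exp\left(-\frac{2nt^2}{(1-f)(b-a)^2}\right).\tag{1.6}$$

Since $1<\ell(x)<1/(1-x)$ on $(0,1)$, we have $\gamma(f)>2$ and $n^*>n$. Thus (1.5) is always strictly stronger than (1.2). In (1.6), the quantity $n/(1-f)$ equals $N$ whenever a single relation minimizes both $n_k$ and $f_k$. This is so, for example, if all the $n_k$ are equal or all the $m_k$ are equal.

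### 1.2. Worst-Case Exponents

To assess these bounds, fix $f\in(0,1)$ and take $m_k=m$ and $n_k=n=\lfloor fm\rfloor$ for every $k$. Define

$$I(f,t)=\inf_{K\ge1}\ \liminf_{m\to\infty}\ -\frac1n\ln\sup_{0\le v\le1}P\{|Y-\mu|\ge t\},\qquad c(f)=\inf_{0<t<1}\frac{I(f,t)}{t^2}.$$

Thus $c(f)$ is the best asymptotic constant that can replace $2$ in the exponent of (1.2) for all $K$ and $t$.

**Theorem 4.**

(i) *If $f\le f_0$, then $c(f)=2/(1-f)$.*

(ii) *If $f\ge f_0$, then $2.16\,\ell(f)\le\gamma(f)\ell(f)\le c(f)\le\kappa\,\ell(f)$. Moreover, $c(f)=\kappa\ln(1/(1-f))+o(1)$ as $f\to1$.*

(iii) *For every $f$, $I(f,t)/t^2\to2/(1-f)$ as $t\to0$. If $f\ge0.3$, however, then $I(f,t)<2t^2/(1-f)$ for some $t\le7(1-f)$.*

Serfling's inequality therefore does not extend to cross-product averages without restriction. Since $n/N\to1-f$, the number $5000$ in Theorem 1 cannot be lowered to $7$. We do not determine $c(f)$ exactly for $f>f_0$, nor the point between $f_0$ and $0.3$ at which Serfling's constant first fails.

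## 2. Application to Join-Selectivity Estimation

Consider the scheme of [12, Section 2], run without replacement, so that each step reads one new block from every relation that is not yet exhausted. Here $v\in[0,1]$ is the selectivity of the join of $K$ blocks, and $\mu$ is the selectivity of the whole join. By (1.2), the error is at most $\epsilon$ with probability at least $p$ once the number of steps reaches $n_0=\ln(2/(1-p))/(2\epsilon^2)$.

Let $m=\max_km_k$. By (1.6), it suffices to take

$$n=\left\lceil\frac{n_0(m+1)}{m+n_0}\right\rceil$$

steps, provided that $2\le n<m$ and $(n-1)/m\le f_0$. This is the sample size that (1.1) prescribes for the largest relation alone. For larger sampling fractions, the required number of steps can be computed from (1.5).

## 3. Application to Online Aggregation

Fix the sample sizes and a confidence level $p$, and set $x=\ln(2/(1-p))$. By Theorem 3, the interval $[Y-\epsilon,Y+\epsilon]$ covers $\mu$ with probability at least $p$ when

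$$\epsilon=(b-a)\left(\frac{x}{\gamma(f)n^*}\right)^{1/2}.$$

If $f<1/2$, then Theorem 2 and Lemma 5 below also permit

$$\epsilon=(b-a)\left(\frac{e^{(\alpha-1)x/n}-1}{2\alpha(\alpha-1)}\right)^{1/2},\qquad\alpha=\frac1{1-f}.$$

This exceeds the half-width suggested by (1.6) by a factor of at most $e^{x/(2n)}$. For very large samples, namely when $n^2/N\ge1.25\times10^7x$, Theorem 1 permits $\epsilon=(b-a)(x/(2N))^{1/2}$ at any sampling fractions. None of these half-widths depends on the data, so the smallest applicable one may be used.

## 4. Proofs

By rescaling, we take $[a,b]=[0,1]$ in all tail bounds. Replacing $v$ by $1-v$ turns a lower tail into an upper tail. Write $\operatorname{var}(g)=\langle g^2\rangle-\langle g\rangle^2$ and $\operatorname{osc}(g)=\max g-\min g$, and let $D$ denote relative entropy. If $Z$ is a function of the sample and $Q$ has density proportional to $e^Z$ with respect to the sampling law $P$, then

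$$\ln E[e^Z]=E_Q[Z]-D(Q\|P).\tag{4.1}$$

For $0<f<1$ and $0\le h\le1/f$, set

$$\Phi_f(h)=h\ln h+\frac{1-fh}{f}\ln\frac{1-fh}{1-f}.$$

This is the integrand of the classical rate function for sampling without replacement [9, Section 2.1.3]. It satisfies

$$\Phi_f(1)=\Phi_f'(1)=0,\qquad\Phi_f''(h)=\frac1{h(1-fh)},\qquad\Phi_f(0)=\ell(f).$$

With $\psi(h)=h\ln h-h+1$, we also have

$$\Phi_f(h)=\psi(h)+\frac{1-f}{f}\,\psi\Big(\frac{1-fh}{1-f}\Big).\tag{4.2}$$

We begin with two lemmas about a single relation, omitting the subscript $k$.

**Lemma 1.** *Let $K=1$, let $Q$ be any law for the $n$-element set $S$, and set $h(x)=(m/n)Q\{x\in S\}$. Then $\langle h\rangle=1$, $E_Q[Y(g)]=\langle hg\rangle$ for every $g$, and*

$$D(Q\|P)\ge n\langle\Phi_f(h)\rangle.$$

*Proof.* The two identities are immediate. List $S$ in uniformly random order as $X_1,\ldots,X_n$, which does not change the relative entropy. By the chain rule, $D(Q\|P)$ is the sum over $0\le j<n$ of the expected relative entropy of the conditional law of $X_{j+1}$ with respect to the uniform law on the undrawn elements. Under $Q$, these two random laws have means $h(x)/m$ and $(1-jh(x)/m)/(m-j)$. Joint convexity of relative entropy gives

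$$D(Q\|P)\ge\langle F(h)\rangle,\qquad F(z)=\sum_{j=0}^{n-1}z\ln\frac{z(1-j/m)}{1-jz/m}.$$

For $0<z\le m/n$, put $a_j=1-jz/m>0$. Differentiating, applying the Cauchy–Schwarz inequality, and telescoping, we obtain

$$zF''(z)=\sum_{j=0}^{n-1}\frac1{a_j^2}\ge\frac1{a_{n-1}a_0}+\sum_{j=0}^{n-2}\frac1{a_ja_{j+1}}=\frac{n}{1-fz}.$$

Thus $F-n\Phi_f$ is convex and vanishes at $1$, and Jensen's inequality completes the proof. □

**Lemma 2.** *Let $K=1$. If $\operatorname{osc}(g)\le\delta n$, then*

$$\ln E\big[e^{Y(g)}\big]\le\langle g\rangle+\frac{e^\delta\operatorname{var}(g)}{2N}.\tag{4.3}$$

*If $0\le g\le1$ and $0<\lambda\le\delta n$, then*

$$\ln E\big[e^{\lambda Y(g)}\big]\le\lambda\langle g\rangle+\frac{\lambda^2}{2N}\Big(\frac14-e^{-\delta}\langle g(1-g)\rangle\Big).\tag{4.4}$$

*Proof.* Set

$$\Gamma(y)=\sup_h\big(y(h-1)-\Phi_f(h)\big)=\frac1f\ln(1-f+fe^y)-y.$$

The second derivative $\Gamma''(y)=(1-f)e^y/(1-f+fe^y)^2$ lies between $(1-f)e^{-|y|}$ and $(1-f)e^{|y|}$. By (4.1) and Lemma 1, for every constant $r$,

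$$\ln E\big[e^{Y(g)}\big]-\langle g\rangle\le n\big\langle(h-1)(g/n+r)-\Phi_f(h)\big\rangle\le n\langle\Gamma(g/n+r)\rangle.\tag{4.5}$$

Since $\Gamma(0)=\Gamma'(0)=0$, the choice $r=-\langle g\rangle/n$ gives (4.3).

For (4.4), put $s=\lambda/n$. Choose $y_-<0<y_+=y_-+s$ with $\Gamma(y_-)=\Gamma(y_+)$, and call this common value $G$. The suprema defining $\Gamma(y_\pm)$ are attained at points $h_-<1<h_+$. Let $H$ be a random variable with these two values and mean $1$, and set $\tau=E[(H-1)^+]$. Pinsker's inequality, applied to each term of (4.2), gives $E[\Phi_f(H)]\ge2\tau^2/(1-f)$. Hence

$$G=s\tau-E[\Phi_f(H)]\le(1-f)s^2/8.$$

The lower bound on $\Gamma''$ gives

$$\Gamma(y_-+sg)\le G-\tfrac12(1-f)e^{-s}s^2g(1-g).$$

Now apply (4.5) to $\lambda g$ with $r=y_-$. □

For general $K$, let $w=\sum_{J\subseteq\{1,\ldots,K\}}w_J$ be the orthogonal Hoeffding decomposition of a function $w$. Thus $w_J$ depends only on the arguments in $J$ and averages to zero over each of them. Define the quadratic form

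$$V(w)=\sum_{J\ne\emptyset}4^{1-|J|}\langle w_J^2\rangle\le\operatorname{var}(w).$$

The next proposition extends (4.3) to several relations and discounts their interactions. The smoothing operator and the use of Minkowski's inequality come from the theory of hypercontractivity of Bonami [7] and Beckner [6].

**Proposition 1.** *If $N\ge800$, $\delta\le1/100$, and $\operatorname{osc}(w)\le\delta n$, then*

$$\ln E\big[e^{Y(w)}\big]\le\langle w\rangle+\frac{e^{9\delta}V(w)}{2N}.$$

*The same bound, with the same $n$ and $N$, holds for any subcollection of the relations.*

*Proof.* If $\operatorname{osc}(g)\le d$, then

$$\tfrac12e^{-d}\operatorname{var}(g)\le\ln\langle e^g\rangle-\langle g\rangle\le\tfrac12e^d\operatorname{var}(g).\tag{4.6}$$

Indeed, for $0\le s\le1$ the second derivative of $\ln\langle e^{sg}\rangle$ is the variance of $g$ under a density that lies in $[e^{-d},e^d]$.

Let $T_kw$ be the mean of $w$ and its average over the $k$th argument. Set $T=T_1\cdots T_K$ and $M=e^{-4\delta}N/4$. Then $M\ge1$ and $n/M\le5$. For $g$ on $\Lambda_k$ with $\operatorname{osc}(g)\le\delta n$, (4.6) gives

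$$M\ln\langle e^{T_kg/M}\rangle\ge\langle g\rangle+\frac{e^{-3\delta}\operatorname{var}(g)}{8M}=\langle g\rangle+\frac{e^\delta\operatorname{var}(g)}{2N}.$$

Since $n\le n_k$ and $N\le n_k/(1-f_k)$, comparison with (4.3) proves the one-relation case of

$$E\big[e^{Y(w)}\big]\le\langle e^{Tw/M}\rangle^M.\tag{4.7}$$

For the inductive step, let $Y_-$ denote the cross-product average over $S_2,\ldots,S_K$. Condition on these samples, apply the one-relation case, and then use Minkowski's inequality in $L^M$:

$$E\big[e^{Y(w)}\big]\le E\left[\Big(\frac1{m_1}\sum_xe^{Y_-(T_1w(x,\cdot))/M}\Big)^M\right]\le\left(\frac1{m_1}\sum_xE\big[e^{Y_-(T_1w(x,\cdot))}\big]^{1/M}\right)^M.$$

Averaging does not increase oscillation, so the induction hypothesis applies to each term and yields (4.7). Finally, $\operatorname{var}(Tw)=V(w)/4$ and $\operatorname{osc}(Tw/M)\le5\delta$. The result follows from (4.6) and (4.7). □

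We also need the fact that a bounded function whose additive part has nearly maximal variance depends mostly on one argument. This principle is due to Friedgut, Kalai, and Naor [10], and Jendrej, Oleszkiewicz, and Wojtaszczyk [14] extend it to general independent summands. We prove the explicit form that we use.

**Lemma 3.** *Let $0\le v\le1$ and $\sigma_k^2=\langle v_{\{k\}}^2\rangle$, with $\sigma_1^2$ the largest of these numbers. Set $W=\sum_k\sigma_k^2$, $R=\operatorname{var}(v)-W$, and $\eta_0=\langle v(1-v)\rangle$. If $W\ge1/5$, then*

$$W-\sigma_1^2\le50(R+\eta_0).$$

*Proof.* Regard functions as random variables under the uniform law. The function $L=\mu-\frac12+\sum_kv_{\{k\}}$ is an orthogonal projection of $v-\frac12$, so $E[L^2]=E[L(v-\frac12)]\le\frac12E|L|$. Therefore

$$\Delta:=E\big[(|L|-\tfrac12)^2\big]\le\tfrac14-E[L^2]=R+\eta_0.$$

Divide the indices into two groups by adding each in turn to the group with the smaller current variance. The final variances differ by at most $\sigma_1^2$. Hence $L=X+Z$, where $X$ and $Z$ are independent, $\operatorname{Var}[X]\ge1/10$, and $\operatorname{Var}[Z]\ge(W-\sigma_1^2)/2$.

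Let $Z'$ be an independent copy of $Z$, and set $h=|Z-Z'|/2$ and $u=|X+(Z+Z')/2|$. The numbers $|X+Z|$ and $|X+Z'|$ equal $u+h$ and $|u-h|$ in some order. Consequently $\Delta=E[G]$, where

$$G=\min(u,h)^2+\big(\max(u,h)-\tfrac12\big)^2.$$

If $h\ge1$, then $G\ge h^2/4$. In all cases $G\ge u^2h^2/(h^2+\frac14)$. This is clear if $u\le h$, and otherwise it follows by applying the Cauchy–Schwarz inequality to $uh=h\cdot\frac12+(u-\frac12)h$. Since $E[u^2\mid Z,Z']\ge1/10$, the two bounds give $E[G\mid Z,Z']\ge2h^2/25$ for every value of $h$. Thus $\Delta\ge\operatorname{Var}[Z]/25$, and the lemma follows. □

**Proof of Theorem 1.** If $N<800$, the right side of (1.3) exceeds $1$ throughout the stated range of $t$. So assume that $N\ge800$, and set $\delta=1/1250$. By Markov's inequality with $\lambda=4Nt$, it suffices to show that

$$\ln E\big[e^{\lambda(Y-\mu)}\big]\le\frac{\lambda^2}{8N}\qquad\text{for }0<\lambda\le\delta n.\tag{4.8}$$

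For $K=1$ this follows from (4.4). For $K\ge2$, relabel the relations and use the notation of Lemma 3. If $W<1/5$, then $V(v)\le W+R/4\le17/80$, because $W+R\le1/4$. In this case Proposition 1 gives (4.8).

Suppose now that $W\ge1/5$. Let $g_0(x)=\langle v(x,\cdot)\rangle$ for $x\in\Lambda_1$, let $\bar v$ be the average of $v$ over its first argument, and set

$$\eta=\langle g_0(1-g_0)\rangle=(W-\sigma_1^2)+R+\eta_0.$$

Lemma 3 gives $R+\eta_0\ge\eta/51$. Also, $\operatorname{var}(v(x,\cdot))\le g_0(x)(1-g_0(x))$. Hence

$$V(\bar v)\le W-\sigma_1^2+\frac R4\le\frac{67}{68}\eta,\qquad\frac1{m_1}\sum_xV(v(x,\cdot))\le\eta.\tag{4.9}$$

Set $\zeta(x)=Y_-(v(x,\cdot))-g_0(x)$, and define

$$\beta=\frac{e^{-\delta}\lambda^2}{2N}\le\frac{\delta\lambda}2,\qquad\varphi=\lambda+\beta(2g_0-1).$$

Condition on $S_2,\ldots,S_K$ and apply (4.4) to $g=g_0+\zeta$. The expression in parentheses in (4.4) is nonnegative, so $n_1/(1-f_1)$ may be replaced by $N$. Expanding $g(1-g)$, we obtain

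$$E\big[e^{\lambda(Y-\mu)}\big]\le e^{\lambda^2/(8N)-\beta\eta}\,E[e^U],\qquad U=\langle\varphi\zeta\rangle+\beta\langle\zeta^2\rangle.$$

It remains to prove that $\ln E[e^U]\le\beta\eta$.

We first linearize the quadratic term. Put $M=N/800\ge1$ and $\rho=\lambda/20$. Since $|\zeta|\le1$, we have $\rho^2\langle\zeta^2\rangle/(2M^2)\le800\delta^2\le1$. The inequalities $\cosh y\ge1+y^2/2$ and $\ln(1+z)\ge z/2$ for $0\le z\le1$ give

$$M\ln\langle\cosh(\rho\zeta/M)\rangle\ge\frac{\rho^2\langle\zeta^2\rangle}{4M}\ge\beta\langle\zeta^2\rangle.\tag{4.10}$$

For $\xi=(x,s)\in\Lambda_1\times\{-1,1\}$, define a function of the last $K-1$ arguments by

$$w_\xi=w_0+s\rho\big(v(x,\cdot)-g_0(x)\big),\qquad w_0=\frac1{m_1}\sum_y\varphi(y)\big(v(y,\cdot)-g_0(y)\big).$$

Then $\langle w_\xi\rangle=0$ and $\operatorname{osc}(w_\xi)\le\lambda+\beta+\rho\le1.1\lambda$. Write $E_\xi$ for the uniform average over $\xi$. By (4.10), $e^U\le(E_\xi[e^{Y_-(w_\xi)/M}])^M$. Minkowski's inequality and Proposition 1, with $1.1\delta$ in place of $\delta$, now yield

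$$\ln E[e^U]\le M\ln E_\xi\left[\exp\Big(\frac{e^{10\delta}V(w_\xi)}{2NM}\Big)\right]\le\frac{e^{11\delta}}{2N}E_\xi[V(w_\xi)].\tag{4.11}$$

For the last step, note that $V(w_\xi)\le(1.1\lambda)^2/4$. The argument of the exponential is therefore at most $123\delta^2\le\delta$, and $e^z\le1+e^\delta z$ on $[0,\delta]$.

Since $V^{1/2}$ is a seminorm and $|\varphi-\lambda|\le\delta\lambda/2$, (4.9) implies that

$$V(w_0)\le\lambda^2\eta\left(\sqrt{67/68}+\delta/2\right)^2\le\lambda^2\eta\,(67/68+\delta).$$

Averaging over the sign $s$ removes the cross term in $V(w_\xi)$, so that

$$E_\xi[V(w_\xi)]\le\lambda^2\eta\Big(\frac{67}{68}+\delta+\frac1{400}\Big)\le0.989\,\lambda^2\eta.$$

Because $0.989\,e^{12\delta}<1$, (4.11) gives $\ln E[e^U]\le\beta\eta$, as required. □

We turn to arbitrary deviations. For $\alpha>1$, set

$$\chi_\alpha(h)=\frac{h^\alpha-1-\alpha(h-1)}{\alpha-1}.$$

The next proposition converts a pointwise comparison into a moment inequality. The connection between entropy inequalities and hypercontractivity goes back at least to Ahlswede and Gács [1].

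**Proposition 2.** *Let $\alpha>1$ and $A>0$, and suppose that $n_k\Phi_{f_k}\ge A\chi_\alpha$ on $[0,1/f_k]$ for every $k$. Set $p=\alpha/(\alpha-1)$ and $q=Ap$. Then*

$$E[Y(w)^q]^{1/q}\le\langle w^p\rangle^{1/p}\tag{4.12}$$

*for every $w\ge0$. Moreover, if $0\le v\le1$ and $0<\mu<y\le1$, then $P\{Y\ge y\}\le e^{-A\,d_\alpha(y,\mu)}$.*

*Proof.* If $q\le1$, then (4.12) follows from Jensen's inequality. So let $q>1$, and assume by continuity that $w>0$.

For $K=1$, apply (4.1) to $Z=q\ln Y(w)$. Lemma 1 gives

$$D(Q\|P)\ge\frac{A(\langle h^\alpha\rangle-1)}{\alpha-1}\ge\frac q\alpha\ln\langle h^\alpha\rangle.$$

The inequalities of Jensen and Hölder give

$$E_Q[Z]\le q\ln\langle hw\rangle\le\frac qp\ln\langle w^p\rangle+\frac q\alpha\ln\langle h^\alpha\rangle.$$

Subtraction proves (4.12).

For $K>1$, condition on $S_1$. By Minkowski's inequality and induction, the conditional $L^q$ norm of $Y(w)$ is at most the average over $x\in S_1$ of $\langle w(x,\cdot)^p\rangle^{1/p}$. Applying the one-relation case to this function of $x$ proves (4.12).

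For the tail bound, set

$$a_1=\Big(\frac y\mu\Big)^{\alpha-1},\qquad a_0=\Big(\frac{1-y}{1-\mu}\Big)^{\alpha-1},\qquad w=a_0(1-v)+a_1v,$$

and let $B=e^{(\alpha-1)d_\alpha(y,\mu)}$. By convexity, $\langle w^p\rangle\le(1-\mu)a_0^p+\mu a_1^p=B$. If $Y\ge y$, then $Y(w)\ge(1-y)a_0+ya_1=B$. Markov's inequality therefore bounds $P\{Y\ge y\}$ by $B^{q/p-q}=e^{-A\,d_\alpha(y,\mu)}$. □

**Lemma 4.** *Let $0<\theta\le\theta'<1$ and $\alpha=1/(1-\theta)$. Then, on $[0,1/\theta']$,*

$$\frac{\ell(\theta)}{\ell(\theta')}\,\Phi_{\theta'}\ge\Phi_\theta\ge\chi_\alpha.$$

*Proof.* For the first inequality, assume that $\theta<\theta'$. Set $r=\ell(\theta')/\ell(\theta)$ and $F=\Phi_{\theta'}-r\Phi_\theta$, so that $F(0)=F(1)=F'(1)=0$. The sign of $F''(h)$ is that of $(1-\theta h)/(1-\theta'h)-r$, which increases with $h$. The sign must change at some $h_0\in(0,1)$, since otherwise $F(0)\ne0$. To the right of $h_0$, the function $F$ is convex with a stationary zero at $1$, so it is nonnegative. On $[0,h_0]$ it is concave and nonnegative at both endpoints.

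For the second inequality, the weighted arithmetic–geometric mean inequality gives

$$h^\theta\Big(\frac{1-\theta h}{1-\theta}\Big)^{1-\theta}\le1.$$

This is equivalent to $\Phi_\theta''(h)\ge\alpha h^{\alpha-2}=\chi_\alpha''(h)$. Both functions vanish at $1$ together with their first derivatives. □

**Proof of Theorem 2.** Lemma 4 with $\theta=f$ and $\theta'=f_k$ shows that $n_k\Phi_{f_k}\ge n\chi_\alpha$, because $\ell$ is increasing. Apply Proposition 2 with $A=n$ and $p=1/f$. □

To prove Theorem 3 we need an inequality of Pinsker type. The terms of orders $t^2$ and $t^4$ in (4.13) are those found by Gilardoni [11].

**Lemma 5.** *Let $1<\alpha<2$, $0<\mu<y\le1$, $t=y-\mu$, and $\beta=\alpha(\alpha-1)$. Then*

$$e^{(\alpha-1)d_\alpha(y,\mu)}\ge1+\frac{2\beta t^2}{1-(2-\beta)t^2/9}.\tag{4.13}$$

*If $\beta\le1/5$, then $d_\alpha(y,\mu)\ge2\alpha t^2$.*

*Proof.* Let $X$ have the beta distribution with parameters $2-\alpha$ and $1+\alpha$, so that $\operatorname{Var}[X]=(2-\beta)/36$. Then

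$$\chi_\alpha(1+x)=\frac{\alpha x^2}{2}E\Big[\frac1{1+xX}\Big]\qquad\text{for }x\ge-1.$$

For $|x|<1$ this follows by comparing power series, since $E[X^j]=\prod_{i=0}^{j-1}(2-\alpha+i)/(3+i)$. It extends to $x>-1$ by analyticity and to $x=-1$ by monotone convergence. With $U=\mu+tX$, it follows that

$$e^{(\alpha-1)d_\alpha(y,\mu)}-1=(\alpha-1)\left(\mu\chi_\alpha\Big(\frac y\mu\Big)+(1-\mu)\chi_\alpha\Big(\frac{1-y}{1-\mu}\Big)\right)=\frac{\beta t^2}2E\Big[\frac1{U(1-U)}\Big].$$

Jensen's inequality and the bound $E[U(1-U)]\le\frac14-\operatorname{Var}[U]$ give (4.13). If $\beta\le1/5$, then $(2-\beta)/9\ge\beta$. The right side of (4.13) is then at least $(1+\beta t^2)/(1-\beta t^2)\ge e^{2\beta t^2}$. □

**Proof of Theorem 3.** We may assume that $0<\mu<\mu+t\le1$, since otherwise the upper tail has probability zero.

Take $\alpha=1/(1-\theta)$. Because $\theta\le f_0$, we have $\alpha(\alpha-1)=\theta/(1-\theta)^2\le1/5$. By Lemma 4, Proposition 2 applies with $A=n^*/\ell(\theta)$. Lemma 5 then gives (1.5) with the first of the two values defining $\gamma(f)$. It also gives (1.6), since $n^*\ge n\ell(f)$.

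For the second value, we use the following refinement of Pinsker's inequality [13, Theorem 1], [16]. For $0\le x\le1$,

$$x\ln\frac xf+(1-x)\ln\frac{1-x}{1-f}\ge\frac{(x-f)^2}{2f-1}\ln\frac f{1-f},$$

where the right side is read as $2(x-f)^2$ if $f=1/2$. Taking $x=fh$ gives $\Phi_f(h)\ge\omega(f)(h-1)^2=\omega(f)\chi_2(h)$. By the first inequality of Lemma 4, Proposition 2 therefore applies with $\alpha=2$ and $A=n^*\omega(f)/\ell(f)$.

It remains to check that

$$d_2(\mu+t,\mu)=\ln\Big(1+\frac{t^2}{\mu(1-\mu)}\Big)\ge\kappa t^2.$$

If $t\le1/2$, the logarithm is at least $\ln(1+4t^2)\ge(4\ln2)t^2\ge\kappa t^2$. If $t>1/2$, then $\mu(1-\mu)\le t(1-t)$, and the logarithm is at least $\ln(1/(1-t))\ge\kappa t^2$. □

**Proof of Theorem 4.** Theorem 3 and continuity give $c(f)\ge\gamma(f)\ell(f)$. This supplies the lower bounds in (i) and (ii), since $2/((1-f_0)\ell(f_0))=2.166\ldots$. Theorem 1 gives $I(f,t)\ge2t^2/(1-f)$ for $t\le(1-f)/5000$.

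For the upper bounds, fix $K$ and $0<p<r<1$ with $fr<p$. Mark $\lfloor pm\rfloor$ elements of each relation. Let $v=1$ if all $K$ arguments are marked, and let $v=0$ otherwise. By Stirling's formula, a given sample contains exactly $\lfloor rn\rfloor$ marked elements with probability $e^{-nC+o(n)}$, where

$$C=p\,\Phi_f\Big(\frac rp\Big)+(1-p)\,\Phi_f\Big(\frac{1-r}{1-p}\Big).$$

If this happens in all $K$ samples, then $Y-\mu=r^K-p^K+o(1)$. Thus

$$I(f,t)\le KC\qquad\text{for }0<t<r^K-p^K.\tag{4.14}$$

First take $K=1$ and $p=1/2$. As $r\downarrow1/2$, we have $C\sim2(r-\frac12)^2/(1-f)$. This proves (i) and the limit in (iii).

Next fix $z>0$ and $0<h<1$, take $p=1-z/K$ and $r=1-zh/K$, and let $K\to\infty$. Then (4.14) gives

$$I(f,t)\le z\Phi_f(h)\qquad\text{for }0<t<\tau:=e^{-zh}-e^{-z}.\tag{4.15}$$

Hence $c(f)\le z\Phi_f(h)/\tau^2$. Letting $h\to0$ and minimizing over $z$ yields $c(f)\le\kappa\ell(f)$. We also have $c(f)\ge\kappa\omega(f)$. Both $\omega(f)$ and $\ell(f)$ equal $\ln(1/(1-f))+o(1)$ as $f\to1$, so (ii) follows.

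By (4.15), the last assertion of (iii) follows once we find $z$ and $h$ such that

$$\tau\le7(1-f)\qquad\text{and}\qquad(1-f)\,z\Phi_f(h)<2\tau^2.\tag{4.16}$$

For $0.3\le f\le0.9$, take $z=1.15$ and $h=0.05$. Then $0.627<\tau<0.628$ and $\Phi_{0.3}(h)<0.972$. At $f=0.3$, the left side of the second inequality in (4.16) is below $0.783$ and the right side is above $0.786$. Moreover, $(1-f)\Phi_f(h)$ decreases with $f$, because $(1-f)\Phi_f''(x)$ does so for each $x\in(0,1)$. Hence (4.16) holds throughout this range.

For $f\ge0.9$, set $u=(1-f)/f$, $z=1/2$, and $h=1-3u$. Then $1.5ue^{-1/2}\le\tau\le1.5u\le2(1-f)$. By (4.2) and the bounds $\psi(h)\le(1-h)^2$ and $\psi(4)<2.55$, we have $\Phi_f(h)\le9u^2+2.55u$. Therefore

$$\frac{(1-f)\,z\Phi_f(h)}{\tau^2}\le2e\Big(1-f+\frac{2.55}9f\Big)\le0.71e<2,$$

and (4.16) holds again. □
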